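# Null-space-preserving sparsification of nonsymmetric dominant matrices: two-sided relative error at optimal size after scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a complex $n\times n$ matrix that is diagonally dominant by rows and by columns, and let $0<\varepsilon<1$. We prove that its entries can be reweighted to give a matrix $X$ with the same left and right null-spaces and
$$O\!\left(\frac{n\log n}{\varepsilon^2\log(2/\varepsilon)}\right)$$
non-zeros such that, after a diagonal scaling of both matrices, $\|(X-A)A^\dagger\|_2\le\varepsilon$ and $\|A^\dagger(X-A)\|_2\le\varepsilon$. The scaling weights are at least 1 and have mean at most 2. No symmetry is assumed, and the condition number does not enter. For $n^{-1/2}\le\varepsilon\le1/8$, the size is optimal among matrices supported on the pattern of $A$ with such scalings, and the scaling cannot be omitted.

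It follows that Jhurani's unscaled misfit can be made at most $2\varepsilon^2n$ at this size. With general diagonal scalings, the operator norm bounds extend to all nonsingular H-matrices and irreducible Markov generators. They hold for an arbitrary nonsingular matrix if $\varepsilon$ is replaced by $\varepsilon/K$ in the size, where $K$ measures the departure from dominance. The main tool is a vector-valued inequality for dominant matrices, proved by optimal transport.

**Keywords:** Sparsification, Norm equivalence, H-matrices, Diagonal scaling, Optimal transport, Moore-Penrose pseudoinverse

## 1. Introduction

We study how sparse a matrix can be made when its null-spaces must be kept exactly and its near null-spaces to high relative accuracy. Jhurani [1] posed this problem for general complex matrices. He measures the distance from an input $A$ to a sparse output $X$ by the misfit
$$J(X;A)=\tfrac12\|(X-A)A^\dagger\|_F^2+\tfrac12\|A^\dagger(X-A)\|_F^2,$$
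which he minimizes over a fixed pattern. His a priori bound on $J$ grows with the square of the condition number and is not tied to the number of non-zeros. He also notes that the input should be well scaled, and leaves the effect of scaling open.

We have three objectives. The first is a bound on the number of non-zeros that is free of the condition number. The second is to control both terms of the misfit in the operator norm, which governs singular vectors and preconditioning. The third is to assume no symmetry, but to keep symmetries that are present.

Our main result, Theorem 4.5, meets these objectives for matrices that are diagonally dominant by rows and columns. For every $0<\varepsilon<1$ it gives a matrix $X$ with $O(n\log n/(\varepsilon^2\log(2/\varepsilon)))$ non-zeros, and positive diagonal matrices $P,Q$, such that
$$\|P^{-1/2}(X-A)v\|\le\varepsilon\|P^{-1/2}Av\|,\qquad \|Q^{-1/2}(X-A)^*v\|\le\varepsilon\|Q^{-1/2}A^*v\| \tag{1}$$
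for all $v$. The diagonal entries of $P$ and $Q$ are at least 1 and have mean at most 2.

Every singular value of the scaled matrix is then preserved within a factor $1\pm\varepsilon$, and the unscaled misfit is at most $2\varepsilon^2n$. For a matrix that is strictly dominant by rows only, one sparse matrix of this size reproduces the solution $x$ of every system $Ax=b$ with root mean square error $O(\varepsilon)\|x\|_\infty$, when $\varepsilon\le1/2$.

We prove three matching limitations.

- For $n^{-1/2}\le\varepsilon\le1/8$, the size is optimal for outputs supported on the pattern of $A$ with scalings of this kind.
- In the same range, the worst-case size without scaling is $\Theta(n^{3/2}/\varepsilon)$.
- If dominance is relaxed by any factor $1+\delta$, preserving the null-space alone can require $n^2/16$ non-zeros.

The closest earlier work is spectral sparsification. Undirected Laplacians have spectral sparsifiers with $O(n/\varepsilon^2)$ entries [2, 3]. Cohen et al. [4] extended the notion to Eulerian directed Laplacians, and their result has been strengthened in several ways [5, 6, 7]. These works measure error in an energy norm defined by an associated positive semi-definite matrix.

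Inequality (1) is instead a *norm equivalence*, which is known to differ from spectral equivalence [8]. For example, if the weights of a path are changed alternately to $1+\varepsilon$ and $1-\varepsilon$, the result is a spectral approximation, but $\|(X-A)A^\dagger\|_2$ is of order at least $\varepsilon n$. We know of no earlier nearly linear bound of the form (1) for nonsymmetric dominant matrices.

The new ingredient is Theorem 3.3. It says that if $AF$ is small, then the rows of $F$ that meet any one row of $A$ lie, on average, near a subspace of dimension $O(\log n)$. It can be read as a vector-valued form of Kato's inequality [9]. The proof combines cells of prescribed measure from semi-discrete transport [10] with an entropy count. Entropy has been used to bound the dimension of spaces of harmonic functions in [11], and Gaussian couplings with finite sets appear for another purpose in [12]. We choose the scaling by a change of density in the manner of Maurey and Rubio de Francia [13, 14], and the entries by matrix partial coloring [15, 16].

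The construction has polynomial complexity in exact arithmetic, but it is not a practical algorithm. We do not show that the high-order finite element matrices motivating [1] are close to dominant in our sense. Of the matrix subspaces treated in [1], we preserve all except the circulant and skew-circulant ones.

Section 2 sets up the problem and Section 3 proves the local dimension bound. Section 4 constructs the scaling and the sparse matrix. Section 5 derives bounds on the misfit, the near null-space and solutions. Section 6 treats matrix subspaces, and Section 7 gives the lower bounds.

## 2. A relative error problem for sparsification

### 2.1. Notation

Throughout, $n\ge2$ and $A=(a_{ij})\in\mathbb C^{n\times n}$. The $i$th row of $A$, regarded as a vector, is $a_i$. The symbol $\circ$ is the entry-wise product, $\mathcal N(\cdot)$ is the null-space, and $\operatorname{nnz}$ counts non-zeros. Vector norms without a subscript are Euclidean. The letters $c$ and $C$ denote positive absolute constants. We put
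$$M(n,\eta)=\frac{n\log n}{\eta^2\log(2/\eta)},\qquad 0<\eta<1 .$$

### 2.2. Dominant matrices

**Definition 2.1.** A matrix $B$ is *dominant* if, for every $i$,
$$|b_{ii}|\ge \operatorname{row}_i:=\sum_{j\ne i}|b_{ij}|\quad\text{and}\quad |b_{ii}|\ge \operatorname{col}_i:=\sum_{j\ne i}|b_{ji}| .$$
For $K\ge1$, a matrix $A$ is *$K$-dominant* if there is a dominant $B$ with $|a_{ij}|\le|b_{ij}|$ for $i\ne j$ and
$$\|Bv\|_1\le K\|Av\|_1,\qquad \|B^*v\|_1\le K\|A^*v\|_1\qquad\text{for all }v .$$

Dominant matrices, including Laplacians of Eulerian directed graphs, are 1-dominant. Every nonsingular matrix is $K$-dominant for some $K$. If $A$ is $K$-dominant, so is $A^*$.

Multiplying rows by numbers of modulus one changes neither dominance nor $\mathcal N(B)$. After doing so we may write
$$b_{ii}\ge0,\qquad b_{ij}=-|b_{ij}|\theta_{ij}\quad(i\ne j),\qquad|\theta_{ij}|=1. \tag{2}$$

**Lemma 2.2.** *If $A$ is $K$-dominant, then $\{a_i\circ v: v\in\mathcal N(A)\}$ has dimension at most one for every $i$.*

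*Proof.* If $Av=0$, then $Bv=0$. With (2),
$$0=\operatorname{Re}v^*Bv=\sum_i\Big(b_{ii}-\frac{\operatorname{row}_i+\operatorname{col}_i}2\Big)|v_i|^2+\frac12\sum_{i\ne j}|b_{ij}|\,|v_i-\theta_{ij}v_j|^2 .$$
All terms are non-negative. Hence $v_j=\bar\theta_{ij}v_i$ whenever $j\ne i$ and $a_{ij}\ne0$, so $v_i$ determines $a_i\circ v$ linearly. ∎

### 2.3. Two-sided relative error

For a positive diagonal matrix $P=\operatorname{diag}(p_i)$, write $\|x\|_P=\|P^{-1/2}x\|$.

**Definition 2.3.** The scaling $P$ is *mild* if $p_i\ge1$ for all $i$ and $\sum_ip_i\le2n$. For $0<\varepsilon<1$, a matrix $X$ is an *$\varepsilon$-approximation* of $A$ with scalings $(P,Q)$ if (1) holds for all $v$.

For such an $X$, the norm $\|Xv\|_P$ lies between $(1-\varepsilon)\|Av\|_P$ and $(1+\varepsilon)\|Av\|_P$. Thus $\mathcal N(X)=\mathcal N(A)$, and likewise $\mathcal N(X^*)=\mathcal N(A^*)$. Putting $\hat A=P^{-1/2}AQ^{-1/2}$ and $\hat X=P^{-1/2}XQ^{-1/2}$, we also get
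$$\|(\hat X-\hat A)\hat A^\dagger\|_2\le\varepsilon,\qquad\|\hat A^\dagger(\hat X-\hat A)\|_2\le\varepsilon. \tag{3}$$

## 3. A transport based bound on the local dimension

We regard $\mathbb C^N$ as a real Euclidean space with inner product $x\cdot y=\operatorname{Re}x^*y$. Let $\xi$ be a standard Gaussian vector in this space. Let $\Psi(t)$ be the probability that a real standard Gaussian exceeds $t$. For a parameter $\tau>0$, set
$$k=1+\left\lfloor\frac{2\log(n+1)}{\Psi(2\tau+1)}\right\rfloor,\qquad\Lambda=\frac{2\sqrt{\log(2n+2)}}{\tau}. \tag{4}$$

### 3.1. Cells of equal measure

**Lemma 3.1.** *Let $f_1,\dots,f_n\in\mathbb C^N$ be linearly independent, and put $f_0=0$ and $\phi_0=0$. There are $\phi_1,\dots,\phi_n\ge0$ such that each event*
$$\Omega_i=\{\,|\xi^*f_i|-\phi_i\ge|\xi^*f_j|-\phi_j\ \text{ for }0\le j\le n\,\},\qquad0\le i\le n,$$
*has probability $1/(n+1)$.*

*Proof.* Consider the convex function
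$$\Theta(\phi_1,\dots,\phi_n)=\mathbb E\max_{0\le i\le n}\big(|\xi^*f_i|-\phi_i\big)+\frac1{n+1}\sum_{i=0}^n\phi_i .$$
It is at least $\sum_{i=0}^n(\phi_i-\min_j\phi_j)/(n+1)\ge\|\phi\|_\infty/(n+1)$, so it has a minimizer. By linear independence, ties in the maximum have probability zero. Thus $\Theta$ is differentiable, with partial derivatives $1/(n+1)-\mathbb P(\Omega_i)$. These vanish at the minimizer, and $\Omega_0$ has the remaining probability. Finally, $\Omega_0$ is non-empty, and on it $\phi_i\ge|\xi^*f_i|\ge0$. ∎

### 3.2. A supporting inequality for each cell

A cell of probability $1/(n+1)$ can be thin in only a few directions. The next lemma makes this quantitative.

**Lemma 3.2.** *In the setting of Lemma 3.1, for each $1\le i\le n$ there are a vector $g_i$ and a complex subspace $T_i\ni f_i$ of dimension at most $k$ such that $\|g_i\|\le\tau\Lambda$, $\;g_i\cdot f_i\ge\phi_i$, and*
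$$\ell_{ij}(\theta):=\phi_j-\phi_i-g_i\cdot(\theta f_j-f_i)\ \ge\ \tau\operatorname{dist}(f_j,T_i) \tag{5}$$
*for all $1\le j\le n$ with $j\neq i$ and all $|\theta|=1$.*

*Proof.* Fix $i$. Multiply $\xi$ by the number of modulus one that makes $\xi^*f_i$ positive, and call the result $\zeta$. This number depends only on the component of $\xi$ in $W_0=\mathbb Cf_i$. Hence the component of $\zeta$ orthogonal to $W_0$ is standard Gaussian and independent of the component in $W_0$.

Let $\gamma$ be the law of $\zeta$, and let $\nu$ be its law conditioned on $\Omega_i$. The event $\Omega_i$ is determined by $\zeta$, so the relative entropy of $\nu$ with respect to $\gamma$ is $\log(n+1)$. Define $g_i=\mathbb E_\nu\zeta$.

For a unit vector $x$ we have $\mathbb E\exp(|\xi^*x|^2/4)=2$. Jensen's inequality gives
$$g_i\cdot x\le\mathbb E\big[\,|\xi^*x|\ \big|\ \Omega_i\big]\le2\sqrt{\log(2n+2)}=\tau\Lambda .$$
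On $\Omega_i$ we have $\zeta\cdot f_i=|\xi^*f_i|\ge\phi_i$, so $g_i\cdot f_i\ge\phi_i$. On $\Omega_i$ we also have
$$\phi_j-\phi_i-\zeta\cdot(\theta f_j-f_i)\ge0, \tag{6}$$
and the $\nu$-mean of the left side is $\ell_{ij}(\theta)$.

We now build real subspaces $W_0\subset W_1\subset\cdots$ greedily. Given $W_{t-1}$, look for $j$ and $\theta$ with
$$\beta:=\operatorname{dist}(\theta f_j,W_{t-1})>\ell_{ij}(\theta)/\tau .$$
If there are none, stop. Otherwise let $W_t=W_{t-1}+\mathbb R\theta f_j$. Let $e$ be the unit vector along the component of $\theta f_j$ orthogonal to $W_{t-1}$, and put $Z_t=\zeta\cdot e$.

Call the projection of $\zeta$ on $W_{t-1}$ the *past*. Under $\gamma$, the variable $Z_t$ is standard Gaussian and independent of the past. Dividing (6) by $\beta$ shows that, under $\nu$,
$$Z_t\le Y_t\quad\text{and}\quad\mathbb E_\nu(Y_t-Z_t)<\tau,$$
where $Y_t$ is a function of the past. By Markov's inequality, with $\nu$-probability at least $1/2$ the past satisfies $\mathbb E_\nu[Y_t-Z_t\mid\text{past}]\le2\tau$.

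For such a past, consider the relative entropy of the conditional law of $Z_t$ with respect to the standard Gaussian. There are two cases.

- If $Y_t\le2\tau+1$, the law is supported on $(-\infty,2\tau+1]$. Its relative entropy is at least $-\log(1-\Psi(2\tau+1))\ge\Psi(2\tau+1)$.
- If $Y_t>2\tau+1$, the law has mean greater than 1. A law with mean $\mu$ has relative entropy at least $\mu^2/2$, so here it is at least $1/2\ge\Psi(2\tau+1)$.

By the chain rule, every step contributes at least $\Psi(2\tau+1)/2$ to a total that cannot exceed $\log(n+1)$. There are therefore at most $k-1$ steps. Let $T_i$ be the complex span of the last subspace. The stopping condition gives (5). ∎

### 3.3. The local dimension inequality

**Theorem 3.3.** *Let $A$ be $K$-dominant, let $\tau>0$, and let $F\in\mathbb C^{n\times N}$ have rows $f_1,\dots,f_n$. There are subspaces $T_i\subset\mathbb C^N$ of dimension at most $k$ such that*
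$$\sum_{i,j}|a_{ij}|\operatorname{dist}(f_j,T_i)\le K\Lambda\sum_i\|(AF)_i\|, \tag{7}$$
*where $(AF)_i$ is the $i$th row of $AF$.*

*Proof.* Take $B$ from Definition 2.1. We first find subspaces $T_i\ni f_i$ with
$$\sum_{i\ne j}|b_{ij}|\operatorname{dist}(f_j,T_i)\le\Lambda\sum_i\|(BF)_i\|. \tag{8}$$
We may assume (2). Suppose that the rows of $F$ are linearly independent, and use Lemma 3.2. Row dominance and $g_i\cdot f_i\ge\phi_i$ give
$$
\begin{aligned}
g_i\cdot(BF)_i&=(b_{ii}-\operatorname{row}_i)\,g_i\cdot f_i-\sum_{j\ne i}|b_{ij}|\;g_i\cdot(\theta_{ij}f_j-f_i)\\
&\ge b_{ii}\phi_i-\sum_{j\ne i}|b_{ij}|\phi_j+\sum_{j\ne i}|b_{ij}|\,\ell_{ij}(\theta_{ij}).
\end{aligned}
$$
Sum over $i$. The terms in $\phi$ add up to $\sum_j(b_{jj}-\operatorname{col}_j)\phi_j$, which is non-negative by column dominance. Now (5) and $\|g_i\|\le\tau\Lambda$ prove (8).

For a general $F$, apply this to $[\,F\ \ \delta I\,]$ and project the subspaces onto the first $N$ coordinates, which does not increase distances. Let $\delta\to0$ along a sequence for which the orthogonal projectors onto the resulting subspaces converge. This proves (8) in general.

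The left side of (7) is at most that of (8), because $f_i\in T_i$. Finally, average the inequality $\|BF\xi\|_1\le K\|AF\xi\|_1$ over $\xi$. This gives $\sum_i\|(BF)_i\|\le K\sum_i\|(AF)_i\|$. ∎

## 4. Constructing the scaling and the sparse matrix

The subspaces in Theorem 3.3 depend on $F$. We first obtain a single choice that works for all vectors, at the price of a mild scaling. In this section $\Gamma=K\Lambda$.

### 4.1. Residual forms

For a probability vector $\pi$ with positive entries and a subspace $\mathcal T\subset\mathbb C^n$, define the Hermitian form
$$R_{\pi,\mathcal T}(x)=\min_{y\in\mathcal T}\sum_j\frac{|x_j-y_j|^2}{\pi_j}.$$
An average of such forms controls a single form of the same kind.

**Lemma 4.1.** *Let $\bar R=\sum_t\lambda_tR_{\pi^t,\mathcal T^t}$ be a finite convex combination with $\dim\mathcal T^t\le k$, and let $\pi=\sum_t\lambda_t\pi^t$. There is a subspace $\mathcal T$ of dimension at most $4k$ with $R_{\pi,\mathcal T}\le2\bar R$.*

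*Proof.* Diagonalize $\bar R$ in the inner product $\sum_j\bar x_jy_j/\pi_j$. Let $x^1,\dots,x^d$ be the orthonormal eigenvectors with eigenvalues below $1/2$, and let $\mathcal T$ be their span. Then $R_{\pi,\mathcal T}\le2\bar R$, and it remains to bound $d$.

Put $\chi_j=(x^1_j,\dots,x^d_j)\in\mathbb C^d$. Orthonormality implies that for every subspace $U\subset\mathbb C^d$,
$$\sum_j\frac{\operatorname{dist}(\chi_j,U)^2}{\pi_j}=d-\dim U. \tag{9}$$
For each $t$, the minimizers that define $R_{\pi^t,\mathcal T^t}(x^a)$, $1\le a\le d$, are the columns of a matrix of rank at most $k$. Let $U_t$ be its row space, and put $\rho_{tj}=\operatorname{dist}(\chi_j,U_t)\le\|\chi_j\|$. Completing a square gives
$$\sum_aR_{\pi^t,\mathcal T^t}(x^a)\ge\sum_j\frac{\rho_{tj}^2}{\pi^t_j}\ge\sum_j\left(\frac{2\rho_{tj}\|\chi_j\|}{\pi_j}-\frac{\pi_j^t\|\chi_j\|^2}{\pi_j^2}\right).$$
Use $\rho_{tj}\|\chi_j\|\ge\rho_{tj}^2$, average over $t$, and apply (9) to $U_t$ and to the zero subspace. We obtain
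$$d/2\ge\sum_a\bar R(x^a)\ge2(d-k)-d .$$
Thus $d\le4k$. ∎

### 4.2. Choice of the scaling

**Proposition 4.2.** *Let $A$ be $K$-dominant. There are a mild scaling $P$, positive probability vectors $\pi_i$, and subspaces $\mathcal T_i\subset\mathbb C^n$ of dimension at most $4k+1$ such that*
$$\sum_i\frac1{p_i}R_{\pi_i,\mathcal T_i}(a_i\circ v)\le18\,\Gamma^2\|Av\|_P^2\qquad\text{for all }v. \tag{10}$$

*Proof.* We may assume $A\ne0$. Call a mild $P$, together with vectors $\pi_i$ and subspaces $\mathcal T_i$ of dimension at most $k$, a *candidate*. To each candidate attach the Hermitian form
$$Z(v)=\sum_i\frac1{p_i}R_{\pi_i,\mathcal T_i}(a_i\circ v)-9\Gamma^2\|Av\|_P^2$$
on $V=\mathcal N(A)^\perp$.

*Step 1.* Let $F\ne0$ have its columns in $V$. We find a candidate for which the sum of $Z$ over these columns is negative. Take $T_i$ from Theorem 3.3, put $\beta=\Gamma\sum_i\|(AF)_i\|>0$, and define
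$$\delta_{ij}=|a_{ij}|\operatorname{dist}(f_j,T_i)+\frac\beta{n^2},\qquad\mu_i=\sum_j\delta_{ij},\qquad\pi_{ij}=\frac{\delta_{ij}}{\mu_i},\qquad p_i=1+\frac{n\mu_i}{2\beta}.$$
By (7) we have $\sum_i\mu_i\le2\beta$, so $P$ is mild.

Let $\mathcal T_i$ be the column space of the matrix whose $j$th row is the projection of $a_{ij}f_j$ on $T_i$. It has dimension at most $k$. The sum of $R_{\pi_i,\mathcal T_i}(a_i\circ v)$ over the columns $v$ of $F$ is at most $\sum_j\delta_{ij}^2/\pi_{ij}=\mu_i^2$. By the Cauchy-Schwarz inequality,
$$\sum_i\frac{\mu_i^2}{p_i}\le\frac{2\beta}n\sum_i\mu_i\le\frac{4\beta^2}n\le8\Gamma^2\sum_i\frac{\|(AF)_i\|^2}{p_i}.$$
This proves the claim.

*Step 2.* Some finite convex combination $\sum_t\lambda_tZ^t$ of the candidates' forms is negative definite. Otherwise, separate their convex hull from the open cone of negative definite forms. This gives a non-zero positive semi-definite $\rho$ on $V$ with $\operatorname{tr}(\rho Z)\ge0$ for every candidate. Writing $\rho=FF^*$ contradicts Step 1.

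*Step 3.* Define $1/p_i=\sum_t\lambda_t/p_i^t$. Then $1\le p_i\le\sum_t\lambda_tp_i^t$, so $P$ is mild. For each $i$, apply Lemma 4.1 with the coefficients $\lambda_tp_i/p_i^t$. This gives (10) on $V$ with $\dim\mathcal T_i\le4k$.

Finally, enlarge $\mathcal T_i$ by the space in Lemma 2.2. Both sides of (10) are then unchanged when a null vector is added to $v$. ∎

### 4.3. Choice of the entries

We use the following theorem of Lau, Wang and Zhou [16, Theorem 1.1]. It is a constrained and deterministic version of a theorem of Reis and Rothvoss [15].

**Theorem 4.3** ([16]). *Let $H_1,\dots,H_m$ be real positive semi-definite $N\times N$ matrices with $\sum_eH_e\preceq I$ and $m\ge CN$. Let $\mathcal H\subset\mathbb R^m$ be a subspace of dimension at least $4m/5$. One can find, in deterministic polynomial time, a vector $z\in\mathcal H\cap[-1,1]^m$ with at least $cm$ coordinates equal to $\pm1$ and $\|\sum_ez_eH_e\|_2\le16\sqrt{N/m}$.*

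**Lemma 4.4.** *Let $H_e$ be Hermitian positive semi-definite $N\times N$ matrices with $\sum_eH_e\preceq I$, and let $0<\delta\le1$. Suppose that $h$ real linear equations are satisfied by the all-ones vector. Then they have a solution $s\ge0$ with at most $C(N/\delta^2+h)$ non-zeros and $\|\sum_e(s_e-1)H_e\|_2\le\delta$.*

*Proof.* Pass to real matrices of size $2N$ and start with $s=\mathbf1$. Suppose that the current support has size $m>C(N/\delta^2+h)$. Apply Theorem 4.3 to the matrices $s_eH_e/2$ on this support, and to the subspace of those $z$ for which $s\circ z$ solves the homogeneous equations. Change the sign of $z$ if necessary, so that at least $cm/2$ coordinates equal $-1$, and replace $s$ by $s\circ(\mathbf1+z)$.

Each round changes $\sum_es_eH_e$ by at most $32\sqrt{2N/m}$, and $m$ decreases geometrically. For a large enough $C$ the total change is at most $\delta$. This also maintains $\sum_es_eH_e\preceq2I$, as each round requires. ∎

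We can now prove the main result. Its basic case is $g=1$ and $h=0$.

**Theorem 4.5.** *Let $A\in\mathbb C^{n\times n}$ be $K$-dominant and let $0<\varepsilon<1$. There are mild scalings $P,Q$ with the following property.*

*Partition the $n^2$ positions into classes of size at most $g$, and prescribe $h$ real linear equations satisfied by the all-ones matrix. These equations have an entry-wise non-negative solution $S$, constant on each class, such that $X=S\circ A$ is an $\varepsilon$-approximation of $A$ with scalings $(P,Q)$ and*
$$\operatorname{nnz}(X)\le Cg\,\big(M(n,\varepsilon/K)+h\big).$$
*Moreover, $X$ has the same diagonal and the same absolute row and column sums as $A$.*

*Proof.* Put $\eta=\varepsilon/K$ and $\tau=\frac12\sqrt{\log(2/\eta)}$. Since $\Psi(2\tau+1)\ge c\,e^{-(2\tau+2)^2/2}\ge c\,e^{-4\tau^2-4}$, formula (4) gives
$$k\le\frac{C\log n}\eta,\qquad\Lambda^2=\frac{16\log(2n+2)}{\log(2/\eta)}.$$
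Apply Proposition 4.2 to $A$ to get $P$, and to $A^*$ to get $Q$. We describe the construction for $A$.

Write $a_i\circ v=y_i(v)+r_i(v)$, where $y_i(v)\in\mathcal T_i$ is the minimizer in $R_{\pi_i,\mathcal T_i}(a_i\circ v)$. Both terms are linear in $v$, and $r_i$ vanishes on $\mathcal N(A)$. Impose the equations
$$\sum_j(s_{ij}-1)y_j=0\qquad\text{for all }y\in\mathcal T_i\text{ and all }i .$$
These amount to $O(nk)$ real equations, and they imply
$$((X-A)v)_i=\sum_j(s_{ij}-1)\,r_{ij}(v). \tag{11}$$

Equip $\mathbb C^n\oplus\mathcal N(A)^\perp$ with the squared norm $\|w\|^2+\|Av\|_P^2$. Attach to position $(i,j)$ the positive semi-definite form
$$H_{ij}(w,v)=\frac12\left|\sqrt{\pi_{ij}}\,w_i+\frac{r_{ij}(v)}{5\Gamma\sqrt{p_i\pi_{ij}}}\right|^2 .$$
By (10), $\sum_{i,j}H_{ij}\preceq I$.

Repeat this for $A^*$, with positions transposed, and take the direct sum of the two forms at each position. The underlying dimension is at most $4n$. Add up the forms within each class. Include the $h$ prescribed equations, and $3n$ more that fix the diagonal and the absolute row and column sums.

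Apply Lemma 4.4, with one variable per class and $\delta=\varepsilon/(10\Gamma)=\eta/(10\Lambda)\le1$. The number of surviving classes is at most
$$C\left(\frac{n\Lambda^2}{\eta^2}+nk+h\right)\le C\big(M(n,\eta)+h\big),$$
where we used $\eta\log(2/\eta)\le1$.

It remains to check the error. Let $\|w\|=\|Av\|_P=1$. The form $\sum_{i,j}(s_{ij}-1)H_{ij}$ has modulus at most $2\delta$ at both $(w,v)$ and $(w,-v)$. Subtracting these two values and using (11) gives
$$\frac2{5\Gamma}\,\big|\operatorname{Re}\,w^*P^{-1/2}(X-A)v\big|\le4\delta .$$
Hence $\|(X-A)v\|_P\le10\Gamma\delta=\varepsilon$. By (11), $X-A$ also vanishes on $\mathcal N(A)$. This proves the first inequality in (1), and the second follows in the same way. ∎

### 4.4. Computational complexity

The transport argument is needed only in the analysis.

**Proposition 4.6.** *Given $A$, $K$ and $\varepsilon$, the matrices in the basic case of Theorem 4.5 can be computed deterministically, with a larger $C$. In exact arithmetic this takes polynomially many elementary operations, Hermitian eigendecompositions and semidefinite programs of polynomial size.*

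*Proof.* Only Theorem 3.3 and Step 2 of Proposition 4.2 need to be replaced.

For the former, use the relaxation of [17]. For each $i$, minimize $\sum_j|a_{ij}|\,\|(I-\Pi)f_j\|$ over $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le k$. Let $T_i$ be spanned by the eigenvectors of $\Pi$ with eigenvalues above $1/2$. Then $\dim T_i\le2k$ and $\operatorname{dist}(f_j,T_i)\le2\|(I-\Pi)f_j\|$. So (7) holds with $k$ and $\Gamma$ doubled, and we use these values from now on.

For the latter, give $V$ the norm $\|Av\|$, so that every candidate satisfies $Z\succeq-9\Gamma^2I$. Given $\rho\succeq0$ of trace one, run Step 1 with $FF^*=\rho+n^{-2}I$. Then
$$\operatorname{tr}\big[(Z+9\Gamma^2I)(\rho+n^{-2}I)\big]<9\Gamma^2(1+1/n).$$
It follows that $\|Z\|_2\le L:=18\Gamma^2n^2$ and $\operatorname{tr}(\rho Z)\le9\Gamma^2/n$.

The matrix multiplicative weights method [18] chooses $\rho^1,\dots,\rho^T$ of trace one successively. For $T\ge\log n$, the average of the responses $Z^t$ has largest eigenvalue at most $\max_t\operatorname{tr}(\rho^tZ^t)+2L\sqrt{(\log n)/T}$. With $T=\lceil16n^6\log n\rceil$ this is at most $18\Gamma^2/n$. Since $\|Av\|^2\le2n\|Av\|_P^2$ for mild $P$, Step 3 gives (10) with a larger constant. ∎

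## 5. A priori bounds on the misfit, near null-space and solutions

### 5.1. An upper bound for the misfit

**Theorem 5.1.** *The matrix $X$ of Theorem 4.5 satisfies $J(X;A)\le2\varepsilon^2n$. The same bound therefore holds for the minimizer of $J$ on the pattern of $X$ under the null-space constraints of* [1].

*Proof.* For every $b$ we have $\|(X-A)A^\dagger b\|_P\le\varepsilon\|AA^\dagger b\|_P\le\varepsilon\|b\|$. Hence
$$\|(X-A)A^\dagger\|_F^2\le\|P^{1/2}\|_F^2\,\varepsilon^2\le2\varepsilon^2n .$$
The other term is bounded in the same way. ∎

### 5.2. Singular values and singular vectors

The following is a relative perturbation argument of the kind used in [19].

**Theorem 5.2.** *Let $X$ be an $\varepsilon$-approximation of $A$, with $\hat A,\hat X$ as in (3). Then*
$$(1-\varepsilon)\sigma_j(\hat A)\le\sigma_j(\hat X)\le(1+\varepsilon)\sigma_j(\hat A)\qquad\text{for all }j .$$
*Let $0\le a<b$. Let $U,V$ hold the left and right singular vectors of $\hat A$ with singular values at least $b$. Let $\tilde U,\tilde V$ hold those of $\hat X$ with singular values at most $a$. Then*
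$$\max\big(\|U^*\tilde U\|_2,\ \|V^*\tilde V\|_2\big)\le\frac\varepsilon{1-a/b}.$$

*Proof.* The first claim follows from $\|(\hat X-\hat A)v\|\le\varepsilon\|\hat Av\|$ and the min-max principle. Let $\Sigma,\tilde\Sigma$ hold the selected singular values. Then
$$V^*\tilde V=\Sigma^{-1}U^*\tilde U\,\tilde\Sigma-V^*\hat A^\dagger(\hat X-\hat A)\tilde V .$$
By (3), $\|V^*\tilde V\|_2\le(a/b)\|U^*\tilde U\|_2+\varepsilon$. Taking adjoints gives the same inequality with the two norms exchanged. ∎

### 5.3. H-matrices and Markov chains

The comparison matrix $\mathcal M$ of $A$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. The matrix $A$ is a nonsingular H-matrix when $\mathcal M$ is a nonsingular M-matrix.

**Theorem 5.3.** *Suppose that $\mathcal M$ is a nonsingular M-matrix or an irreducible singular M-matrix, and let $0<\varepsilon<1$. Then $A$ has an $\varepsilon$-approximation $X=S\circ A$, for some positive diagonal scalings, with $S\ge0$ and $\operatorname{nnz}(X)\le CM(n,\varepsilon)$.*

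*(a) If $-A$ generates an irreducible Markov chain, then $-X$ generates a chain with the same stationary distribution.*

*(b) If $A$ is strictly dominant by rows, then $X$ can be chosen so that, for every $b$,*
$$\frac1{\sqrt n}\|X^{-1}b-A^{-1}b\|\le\frac{\sqrt2\,\varepsilon}{1-\varepsilon}\|A^{-1}b\|_\infty .$$

*Proof.* There are positive vectors $u,w$ with $\mathcal M^Tu\ge0$ and $\mathcal Mw\ge0$ [20, Chapter 6]. The matrix $D_uAD_w$ is then dominant, where $D_u=\operatorname{diag}(u)$ and $D_w=\operatorname{diag}(w)$. Apply Theorem 4.5 to it. The resulting $S$ gives an $\varepsilon$-approximation of $A$ with scalings $PD_u^{-2}$ and $QD_w^{-2}$. Part (a) holds because the sign conditions and both null-spaces are preserved.

In (b) we may take $w=\mathbf1$, so the second scaling is the mild matrix $Q$. The second inequality in (1) gives $\|Q^{1/2}A^{-1}(X-A)Q^{-1/2}\|_2\le\varepsilon$. For $x=A^{-1}b$ and $\tilde x=X^{-1}b$ we have $x-\tilde x=A^{-1}(X-A)\tilde x$. Hence
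$$\|x-\tilde x\|\le\|Q^{1/2}(x-\tilde x)\|\le\frac\varepsilon{1-\varepsilon}\|Q^{1/2}x\|\le\frac{\varepsilon\sqrt{2n}}{1-\varepsilon}\|x\|_\infty .\qquad∎$$

Part (b) covers $A=I-\gamma W$ for every stochastic matrix $W$ and every $0<\gamma<1$. The size does not depend on $\gamma$ or on the stationary distribution of $W$.

### 5.4. Omitting the scaling

**Corollary 5.4.** *If $A$ is dominant and $n^{-1/2}\le\varepsilon<1$, then $A$ has an $\varepsilon$-approximation with scalings $(I,I)$ and at most $Cn^{3/2}/\varepsilon$ non-zeros.*

*Proof.* Put $t=\varepsilon\sqrt n$ and apply Theorem 4.5 with accuracy $\varepsilon'=\varepsilon/\sqrt t$. Require $s_{ij}=1$ whenever $p_i>t$ or $q_j>t$. This uses $h\le4n^2/t$ equations. Then
$$\|(X-A)v\|\le\sqrt t\,\|(X-A)v\|_P\le\varepsilon\|Av\|,$$
and similarly for the adjoint. Since $\varepsilon'^2=\varepsilon/\sqrt n$, both $h$ and $M(n,\varepsilon')$ are at most $4n^{3/2}/\varepsilon$. ∎

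## 6. Subspace preserving sparsification

Some of the subspaces considered in [1] force a zero diagonal. We therefore allow the large entries to lie on a permuted diagonal.

**Theorem 6.1.** *Suppose that $A$ becomes $K$-dominant after a permutation of its columns, and let $0<\varepsilon<1$. Then $A$ has an $\varepsilon$-approximation $X$ with mild scalings and $\operatorname{nnz}(X)\le CM(n,\varepsilon/K)$ that belongs to each of the following subspaces containing $A$: real, Hermitian, complex-symmetric, Hamiltonian, centrosymmetric, persymmetric, and the skew counterparts of the last five.*

*If $A$ is Hermitian, one may take $Q=P$. If it is also positive semi-definite, then $(1-\varepsilon)A\preceq X\preceq(1+\varepsilon)A$.*

*Proof.* Consider the maps of positions
$$(i,j)\mapsto(j,i),\qquad(i,j)\mapsto(n+1-i,\,n+1-j),\qquad(i,j)\mapsto(i+n/2,\,j+n/2),$$
where the last is taken modulo $n$ and is used only for even $n$. They are commuting involutions, so their orbits have size at most 8.

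Each listed subspace is defined by equating entries in a common orbit, up to sign and conjugation. Real multipliers that are constant on orbits preserve these equations. Apply Theorem 4.5 to the permuted matrix with the correspondingly permuted orbits as classes, and then undo the permutation.

If $A$ and $X$ are Hermitian, the first inequality in (1) is also the second, with $Q=P$. It shows that $|\lambda|\le\varepsilon$ whenever $(X-A)v=\lambda Av$ and $Av\ne0$. Since $X$ and $A$ have the same null-space, this proves the last claim. ∎

Circulant matrices would need classes of size $n$, for which Theorem 4.5 gives no saving.

## 7. Lower bounds

### 7.1. The number of non-zeros

**Theorem 7.1.** *Let $n^{-1/2}\le\varepsilon\le1/8$. There is an $n\times n$ graph Laplacian $A$ such that every $\varepsilon$-approximation with mild scalings, supported on the pattern of $A$, has at least $cM(n,\varepsilon)$ non-zeros.*

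*Proof.* Put $r=\lfloor1/(32\varepsilon^2)\rfloor\ge2$ and $d=\lfloor\log n/\log r\rfloor\ge1$. Join two words in $\{1,\dots,r\}^d$ when they differ in exactly one letter. This graph has degree $\Delta=d(r-1)\ge cM(n,\varepsilon)/n$. Take as many disjoint copies as fit. They cover $n_0\ge n/2$ vertices, and the other vertices are left isolated.

Let $F$ have one column for each pair $(a,l)$, namely the indicator of the words whose $a$th letter is $l$. Each non-isolated row of $AF$ has squared norm $r\Delta$.

Let $u'$ be obtained from $u$ by changing its $a$th letter to $l$. In row $u$ and column $(a,l)$, the entry of $AF$ is $-1$ and that of $XF$ is $x_{uu'}$. Suppose that $X$ omits $m_u$ of the off-diagonal entries in row $u$. Summing the square of the first inequality in (1) over the columns of $F$ gives
$$\sum_u\frac{m_u}{p_u}\le\varepsilon^2n_0r\Delta\le\frac{n_0\Delta}{32}.$$
At least $n_0/2$ non-isolated rows have $p_u\le8$. These rows omit at most $n_0\Delta/4$ entries in total, so they keep at least $n_0\Delta/4$. ∎

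For fixed $\varepsilon\le1/8$, this separates (1) from spectral approximation, for which $O(n)$ entries suffice [3]. We do not know whether the logarithm is needed when $X$ may have entries outside the pattern of $A$.

### 7.2. The need for scaling

**Proposition 7.2.** *Let $n^{-1/2}\le\varepsilon\le1/8$. There is an $n\times n$ graph Laplacian $A$ such that every $\varepsilon$-approximation with scalings $(I,I)$, on any pattern, has at least $cn^{3/2}/\varepsilon$ non-zeros.*

*Proof.* Take the complete bipartite graph with parts of sizes $b=\lfloor\sqrt n/(2\varepsilon)\rfloor$ and $N=n-b\ge b$. Let $-Y$ be the $b\times N$ off-diagonal block of $X$.

If $v$ is supported on the second part and has zero sum, then $Av=bv$, so $\|Yv\|\le\varepsilon b\|v\|$. The indicator of the second part gives $\|Y\mathbf1-N\mathbf1\|\le\varepsilon\sqrt{2b}\,N\le\sqrt b\,N/4$. Therefore
$$\sum_{i,j}|y_{ij}|\ge\tfrac34bN,\qquad\|Y\|_F^2\le\varepsilon^2b^3+\tfrac{25}{16}bN\le3bN .$$
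The Cauchy-Schwarz inequality gives $\operatorname{nnz}(Y)\ge3bN/16$. ∎

### 7.3. The need for dominance

**Proposition 7.3.** *Let $\delta>0$ and $n=4r$. There is a real positive semi-definite $A$ with $\sum_{j\ne i}|a_{ij}|\le(1+\delta)a_{ii}$ for all $i$, such that every square $X$ with $\mathcal N(X)=\mathcal N(A)$ has more than $n^2/16$ non-zeros. In particular, no choice of scalings allows a sparser $\varepsilon$-approximation for any $\varepsilon<1$.*

*Proof.* Let $W\subset\mathbb C^{2r}$ consist of the values at $1,\dots,2r$ of the polynomials of degree less than $r$. By interpolation, every non-zero vector in $W^\perp$ has more than $r$ non-zeros. Let $\Pi$ be the orthogonal projector onto $W^\perp$, which is real, and put
$$A=\begin{bmatrix}I+\dfrac\delta{\sqrt{2r}}\,\Pi&-I\\[2mm]-I&I\end{bmatrix}.$$
This matrix is positive semi-definite and satisfies the stated inequality. Its null-space is $\{(w,w):w\in W\}$.

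The row space of $X$ is therefore $\{(x,y):x+y\in W^\perp\}$, and $(x,y)\mapsto x+y$ maps it onto a space of dimension $r$. So at least $r$ rows of $X$ have $x+y\ne0$, and each of them has more than $r$ non-zeros. ∎
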